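# Santa Claus Meets Falling Prices: Rounding the Configuration LP within 1/5 for Restricted XOS Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In max-min fair allocation, $m$ indivisible items are divided among $n$ players so as to maximize the smallest value that a player receives. An instance is *restricted* if each item, taken alone, has the same value for all players who want it. For restricted instances with additive valuations, Asadpour, Feige and Saberi showed that the optimum is at least $\frac15$ of the value of the configuration LP, using a local search with an exponential bound on its length. We prove the same bound when each player has her own fractionally subadditive (XOS) valuation. This class includes all monotone submodular valuations. The proof is a different local search, guided by item prices that only fall, and it stops after $O(n\log n)$ steps. For restricted instances it gives deterministic polynomial time approximation ratios of $\frac15-\epsilon$ for explicitly given XOS valuations, and $\frac15(1-\frac1e)$ for monotone submodular valuations given by value oracles. Better constants are known in the additive case, and we do not improve those.

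## 1 Introduction

An allocation problem is specified by a set $R$ of $m$ items, a set $P$ of $n\ge2$ players, and a valuation $f_i:2^R\to\mathbb R_{\ge0}$ for each player. In *max-min fair allocation*, also called the Santa Claus problem, one looks for disjoint sets $S_i\subseteq R$ that maximize $\min_i f_i(S_i)$. We write OPT for this maximum.

The most studied case is the *restricted assignment problem*. Valuations are additive, and item $j$ is worth either $0$ or $v_j$ to each player. It is NP-hard to approximate this problem with a ratio above $\frac12$ [6]. Bansal and Sviridenko [5] approached it through the configuration LP, and Feige [11] showed that this LP has a constant integrality gap. Asadpour, Feige and Saberi [3], building on Haxell's work on hypergraph matchings [14], obtained the explicit constant $\frac15$, and later $\frac14$. Their main theorem in [3] is that OPT can be estimated within $\frac15-\epsilon$ in polynomial time. Topological methods have since raised the constant to $1/3.534$ [15] and then to $1/3.4$ [8]. Allocations of value $(\frac14-\epsilon)\mathrm{OPT}$ can be found in polynomial time [9,10].

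Less is known when items can substitute for each other. Bamas, Garg and Rohwedder [4] considered valuations $f_i(S)=f(S\cap\Gamma_i)$, where $f$ is one monotone submodular function and $\Gamma_i$ is the set of items that player $i$ wants. Their ratio is $\Omega(1/\log\log N)$ on instances of size $N$, which is the best published guarantee we know of for this problem. Boehmer [7] gave constant bounds on the integrality gap for identical submodular valuations.

We extend the theorem of [3] to a class that contains all of these. A valuation is *XOS* if it is the maximum of finitely many nonnegative additive functions, called its *clauses*. Every monotone submodular function with $f(\emptyset)=0$ is XOS [17]. We call an instance *restricted* if there are numbers $v_j$ such that
$$f_i(\{j\})\in\{0,v_j\}\qquad\text{for all } i\in P,\ j\in R.$$
No agreement between players is required on sets of two or more items. In statements about polynomial time, values are integers written in binary.

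**Theorem 1.** *In every restricted instance with XOS valuations, OPT is at least $\frac15$ of the value of the configuration LP. Moreover, for such instances there are deterministic polynomial time algorithms that find an allocation of value at least*

1. *$(\frac15-\epsilon)\,\mathrm{OPT}$, for any $\epsilon>0$, if each valuation is given by its list of clauses;*
2. *$\frac15(1-\frac1e)\,\mathrm{OPT}\ge \mathrm{OPT}/7.91$, if the valuations are monotone submodular and are given by value oracles.*

Theorem 1 of [3] follows from part 1, with one clause per player. For that case the constants of [8,9,10,15] remain better than ours. What we gain is the much larger class of valuations, together with a rounding procedure that takes $O(n\log n)$ steps where [3] has the bound $2^n$. In Section 3.1 we also show that the constant $\frac15$ improves to about $1/3.383$ when every item is either sufficient on its own or very small.

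The counting argument of [3] needs a bundle that is worth little to its holder to be worth little to everyone else. This fails for XOS valuations, so we use prices in place of the alternating tree. Every player has a budget, and an item is expensive if the LP assigns it to players with large budgets. A player may replace her bundle by a cheap one made of unallocated items, and her budget then falls. Players who have nothing keep their full budgets, so the others are gradually pushed away from the items that those players need.

Several ingredients come from earlier work. The split into fat and thin items and the hypergraph formulation are from [3,5]. Fat items are moved along alternating paths, as in [1,10,18]. Pricing an item by its expected contribution to the players' clauses is the idea behind the posted prices of Feldman, Gravin and Lucier [12]. The geometric changes of budgets are in the spirit of multiplicative weights [2].

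### 1.1 The Configuration LP

For a target $t$, the program $\mathrm{LP}(t)$ has a variable $x_{iS}\ge0$ for each player $i$ and each set $S$ with $f_i(S)\ge t$. Its constraints are:

- $\sum_S x_{iS}=1$ for every player $i$;
- $\sum_i\sum_{S\ni j}x_{iS}\le1$ for every item $j$.

The *value* of the configuration LP, denoted optLP, is the largest $t$ for which $\mathrm{LP}(t)$ is feasible. Clearly $\mathrm{optLP}\ge\mathrm{OPT}$.

The LP can be solved approximately by the method of [4,5]. We include the argument in the form we need. Put $\gamma=1-\epsilon$ in the setting of part 1 of Theorem 1, and $\gamma=1-\frac1e$ in the setting of part 2.

**Lemma 1.** *In polynomial time one can find a number $t\ge\gamma\,\mathrm{OPT}$ and a feasible solution of $\mathrm{LP}(t)$.*

*Proof.* Given a player $i$, item costs $z\ge0$ and a bound $B\ge 0$, we can maximize $f_i(S)$ subject to $z(S)\le B$ within a factor $\gamma$ in polynomial time. In part 1 we apply the knapsack approximation scheme [16] to each clause. In part 2 this is Sviridenko's theorem [19].

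Fix an integer $T>0$ and run the ellipsoid method [13] on the system
$$a,z\ge0,\qquad \sum_i a_i-\sum_jz_j\ge1,\qquad z(S)\ge a_i\ \text{ whenever } f_i(S)\ge\gamma T .$$
Consider a rational point, with common denominator $D$, that satisfies the first two conditions. For each $i$ with $a_i>0$, run the maximization above with $B=a_i-1/D$. If it returns a set of value at least $\gamma T$, we have a violated constraint. If this happens for no player, then $z(S)\ge a_i$ whenever $f_i(S)\ge T$. A solution of $\mathrm{LP}(T)$ would then give $\sum_i a_i\le\sum_jz_j$, so we stop and report that $T>\mathrm{optLP}$.

If we never stop in this way, the method produces polynomially many constraints with no common solution. By Farkas' lemma, $\mathrm{LP}(\gamma T)$ has a solution supported on the corresponding sets, and we compute one.

Binary search gives an integer $T\ge0$ for which we have a solution of $\mathrm{LP}(\gamma T)$ and know that $T+1>\mathrm{optLP}$. Since OPT is an integer, $T\ge\mathrm{OPT}$. □

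Section 2 reduces the rounding of this LP to a matching theorem and proves two facts about a single bundle. Section 3 proves the matching theorem.

## 2 Matchings in Weighted Hypergraphs

A *fractional system* consists of a set of players, two disjoint sets of items called *fat* and *thin*, and the following data.

- A number $x_{ij}\ge0$ for each player $i$ and fat item $j$.
- A finite family of *bundles*. Each bundle $C$ is a set of thin items, and has an owner $o(C)$, a coefficient $x_C>0$, and its own weights $w_C(j)>0$ for $j\in C$. Different bundles may consist of the same items.

We require
$$\sum_jx_{ij}+\sum_{C:\,o(C)=i}x_C=1,\qquad \sum_ix_{ij}\le1,\qquad\sum_{C\ni j}x_C\le1\tag{1}$$
for every player, every fat item and every thin item, respectively. The *size* $L$ of the system is the number of positive $x_{ij}$ plus $\sum_C|C|$.

A set is *acceptable* to player $i$ if it is a single fat item $j$ with $x_{ij}>0$, or a subset $S$ of one of her bundles $C$ with $w_C(S)\ge1$. These sets define a bipartite hypergraph on the players and items. A *perfect matching* gives pairwise disjoint acceptable sets to all the players.

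**Theorem 2.** *Suppose that in a fractional system every weight $w_C(j)$ is less than $1$, and $w_C(C)\ge5$ for every bundle $C$. Then there is a perfect matching. It can be found by a deterministic local search with $O(n\log n)$ steps and $O(nL\log n)$ arithmetic operations, which runs in polynomial time on rational input.*

The weights that different bundles give to the same item may be completely unrelated. This is what lets us handle XOS valuations.

*Proof of Theorem 1, assuming Theorem 2.* By Lemma 1, it is enough to turn any solution of $\mathrm{LP}(t)$, with $t>0$, into an allocation of value at least $t/5$. Call $j$ fat if $v_j\ge t/5$, and thin otherwise.

Take a pair $(i,S)$ with $x_{iS}>0$. Choose $u\ge0$ on $S$ such that
$$u(S)=f_i(S),\qquad u(S')\le f_i(S')\ \text{ for all }S'\subseteq S.$$
Any clause that attains $f_i(S)$ will do. For a submodular valuation, the marginal values of the items of $S$ in any fixed order will do, and these can be found by value queries. Discard the items with $u_j=0$. Each remaining item satisfies $0<u_j\le f_i(\{j\})$, and hence $f_i(\{j\})=v_j$.

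If a fat item remains, choose one such item $j$ and add $x_{iS}$ to $x_{ij}$. Otherwise make the remaining items a bundle of $i$, with coefficient $x_{iS}$ and weights $5u_j/t$. These weights are less than $1$ and sum to at least $5$.

The result is a fractional system as in Theorem 2. Every set acceptable to a player is worth at least $t/5$ to her, so a perfect matching is the required allocation. □

This reduction uses less than the assumption that the instance is restricted. It only needs that no single item is worth at least $t/5$ to one player and a positive amount below $t/5$ to another.

### 2.1 Cheap Acceptable Sets

We first put the weights of each bundle in a convenient form. Call weights $w$ on a set $C$ *normal* if they lie in $(0,1)$, they sum to $5$, and any five of them sum to at most $\frac{14}3$.

**Lemma 2.** *Let $u$ be weights in $(0,1)$ on a set $C$, with $u(C)\ge5$. With $O(|C|)$ operations one can find normal weights $w$ on $C$ such that $w(S)\ge1$ implies $u(S)\ge1$.*

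*Proof.* Scale $u$ down so that $u(C)=5$. Let $H$ consist of the five heaviest items, and put
$$d=u(C\setminus H)=\sum_{j\in H}(1-u_j)>0.$$
If $d\ge\frac13$, take $w=u$. Otherwise let $\rho=1/(3d)$ and set
$$w_j=1-\rho(1-u_j)\quad(j\in H),\qquad w_j=\rho u_j\quad(j\notin H).$$
Then $w(H)=\frac{14}3$ and $w(C\setminus H)=\frac13$, and each item of $H$ has weight in $[\frac23,1)$. So $w$ is normal.

A set $S$ with $w(S)\ge1$ must meet $H$. If it has at least two items of $H$, then $u(S)\ge2-d>1$. If it has exactly one, then $w(S)-1=\rho\,(u(S)-1)$, so $u(S)\ge1$. □

The next lemma finds a cheap acceptable set inside any part of a bundle whose total price is low compared with its weight.

**Lemma 3.** *Let $w$ be normal weights on $C$. Let $F\subseteq C$, let $p\ge0$ be prices on $F$, and let $y>0$. If*
$$p(F)<\tfrac23\,y\,\bigl(w(F)-1\bigr),\tag{2}$$
*then with $O(|C|)$ operations one can find $S\subseteq F$ with $w(S)\ge1$ and $p(S)<y$.*

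*Proof.* Scale the prices so that $y=1$. Removing an item with $p_j\ge\frac23w_j$ preserves (2), so we may assume that $p_j<\frac23w_j$ for all $j\in F$. By (2) we have $w(F)>1$.

Call an item of $F$ *big* if its weight exceeds $\frac12$. Let $h$ be the number of big items and $b$ their largest weight, with $b=0$ if $h=0$. Let $s$ be the total weight of the other items of $F$.

Suppose first that $b+s\ge1$. Start with a heaviest big item, if there is one, and add items that are not big until the weight reaches $1$. The resulting set has weight below $\frac32$, so its price is below $1$.

Now suppose that $b+s<1$. Since $w(F)>1$, we have $h\ge2$. We claim that
$$w(F)\le1+\tfrac34h.$$
For $h\le4$ this follows from $w(F)\le b+s+(h-1)<h$. For $h\ge6$ it follows from $w(F)\le5$. For $h=5$, let $B\le\frac{14}3$ be the total weight of the big items. Then $b\ge B/5$, and
$$w(F)=B+s<B+1-\tfrac B5\le1+\tfrac{56}{15}<1+\tfrac{15}4.$$
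This proves the claim. The two cheapest big items together have weight more than $1$. By (2) and the claim, their price is at most
$$\frac2h\,p(F)<\frac4{3h}\bigl(w(F)-1\bigr)\le1. \qquad\square$$

## 3 A $\frac15$-approximate Solution through Falling Prices

In this section we prove Theorem 2. By Lemma 2, we may assume that the weights of every bundle are normal.

Say that player $i$ and fat item $j$ are *neighbors* if $x_{ij}>0$. We may also assume that some matching between neighbors covers all the fat items. To see this, take a maximum matching, and let $J$ be the set of fat items reachable from unmatched fat items by alternating paths, including the unmatched items themselves. By maximality, every neighbor of $J$ is matched, and her partner lies in $J$. Give these players their partners, and delete them, their bundles and $J$. The remaining players have no neighbors in $J$, so (1) still holds. Every remaining fat item is matched to a remaining player. This preparation takes $O(nL)$ operations.

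Fix the constants
$$\mu=\tfrac38,\qquad q=\tfrac{199}{200}.$$
The search maintains disjoint sets $S_i$, each of them empty or acceptable to $i$. It also maintains a *budget* $y_i\in\{1,q,q^2,\dots\}$ for each player. The budgets determine the *price* of each thin item:
$$p_j=\mu\sum_{C\ni j}x_C\,y_{o(C)}\,w_C(j).\tag{3}$$
Budgets will never rise, so prices never rise either. We keep three invariants.

- **(I1)** If $S_i$ is empty, then $y_i=1$.
- **(I2)** If $S_i$ consists of thin items, then $p(S_i)\le y_i$.
- **(I3)** Every fat item is held by a neighbor whose budget is largest among its neighbors.

At the start all budgets are $1$, the fat items are allocated by the matching above, and all other players hold nothing. The invariants hold.

A thin item is *free* if nobody holds it. Write $F_C$ for the set of free items of bundle $C$. The following lemma shows that the search can continue as long as someone holds nothing.

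**Lemma 4.** *Suppose that the invariants hold and some $S_i$ is empty. Then there is a bundle $C$ such that*
$$y_{o(C)}\ge\frac1{300n}\qquad\text{and}\qquad p(F_C)<\tfrac23\,q\,y_{o(C)}\bigl(w_C(F_C)-1\bigr).$$

*Proof.* Let $W$ be the set of held thin items and $F$ the set of free ones. Put
$$\Psi=\sum_Cx_C\,y_{o(C)}.$$
By (1) and (I3),
$$\sum_iy_i=\Psi+\sum_{j\text{ fat}}\sum_ix_{ij}y_i\le\Psi+\sum_{i\text{ holds a fat item}}y_i.$$
So $\Psi$ is at least the total budget of the players who hold no fat item. One of these players holds nothing. Hence (I1) and (I2) give
$$\Psi\ge1+p(W).\tag{4}$$

Consider the following average of the free weights of the bundles:
$$\phi=\frac1\Psi\sum_Cx_C\,y_{o(C)}\,w_C(F_C).$$
Summing (3) over $F$ and over $W$, we get
$$p(F)=\mu\Psi\phi,\qquad p(W)=\mu\Psi(5-\phi).$$
Together with (4), the second identity gives
$$\phi\ge5-\frac1\mu=\frac73.\tag{5}$$

Call a bundle *active* if its owner's budget is at least $1/(300n)$. Since $\sum_Cx_C\le n$ and $\Psi\ge1$,
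$$\sum_{C\text{ not active}}x_C\,y_{o(C)}\bigl(w_C(F_C)-1\bigr)\le\frac4{300}\le\frac\Psi{75}.$$
Suppose that no bundle has the properties in the statement. The constraint on thin items in (1) then gives
$$\begin{aligned}
\mu\Psi\phi=p(F)&\ge\sum_{C\text{ active}}x_C\,p(F_C)\\
&\ge\tfrac23q\sum_{C\text{ active}}x_C\,y_{o(C)}\bigl(w_C(F_C)-1\bigr)\\
&\ge\tfrac23q\,\Psi\left(\phi-1-\tfrac1{75}\right).
\end{aligned}$$
That is,
$$\tfrac38\,\phi\ge\tfrac{199}{300}\left(\phi-\tfrac{76}{75}\right).$$
At $\phi=\frac73$ the left side is $0.875$ and the right side is $0.8756$. The right side also has the larger slope. So the inequality fails for every $\phi\ge\frac73$, contradicting (5). □

We can now describe a step of the search. Take a bundle $C$ as in Lemma 4, and call its owner $i$ the *selected* player. Lemma 3, applied with $y=qy_i$, gives a set $S$ of free items that is acceptable to $i$ and satisfies
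$$p(S)<qy_i.\tag{6}$$
Form a directed graph on the players whose budget equals $y_i$. It has an arc from $a$ to $b$ if $a$ holds a fat item of which $b$ is a neighbor. Let $Z$ be the set of players reachable from $i$, including $i$. There are two cases.

- *Exchange.* Suppose some player of $Z$ holds no fat item. Take a simple path $i=i_0,i_1,\dots,i_r$ to such a player, allowing $r=0$. Player $i_r$ releases whatever she holds. For $0\le s<r$, the fat item of $i_s$ passes to $i_{s+1}$. Player $i$ takes $S$, and her budget is multiplied by $q$.
- *Markdown.* Suppose every player of $Z$ holds a fat item. The allocation stays as it is, and the budgets of all players in $Z$ are multiplied by $q$.

**Lemma 5.** *Both kinds of step preserve the invariants.*

*Proof.* In both cases the sets remain disjoint, and every nonempty set is acceptable to its holder. Nobody who held a set is left with nothing. Every player whose budget falls holds a set after the step. This proves (I1).

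In an exchange, (I2) holds for $i$ by (6), since prices do not rise. Any other player who holds thin items after a step has the same set and the same budget as before, so (I2) holds for her too.

In an exchange, fat items move only between players of equal budget. The only player whose budget falls holds no fat item afterwards. So (I3) is preserved.

In a markdown, consider a fat item held by a player of $Z$. Before the step, all its neighbors have budget at most $y_i$, by (I3). Those with budget exactly $y_i$ belong to $Z$. The others have budget at most $qy_i$, since budgets are powers of $q$. So the holder's budget is still largest after the step. For a fat item held outside $Z$, the holder's budget is unchanged and no other budget rises. □

*Proof of Theorem 2.* Perform steps as long as some player holds nothing. Lemmas 3, 4 and 5 show that this is always possible. In each step the selected player has budget at least $1/(300n)$, and that budget is multiplied by $q$. Since $\ln(1/q)\ge\frac1{200}$, each player is selected at most $1+200\ln(300n)$ times. The search therefore stops after $O(n\log n)$ steps, and it stops at a perfect matching.

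A step computes the prices, tests each bundle, applies Lemma 3 once, and performs one graph search. This takes $O(L)$ operations. All budgets have the form $q^\ell$ with $\ell=O(\log n)$, so on rational input all numbers have polynomial length. □

### 3.1 Small Thin Items

The constant improves if the thin items are well below the value that a player needs.

**Theorem 3.** *Fix $k>1$ and $0<\delta<1$ such that*
$$(k-1)(k+1+\delta)^2>4k^2(1+\delta).\tag{7}$$
*Consider a restricted instance with XOS valuations for which $\mathrm{LP}(t)$ is feasible. Suppose that every item has $v_j\ge t/k$ or $v_j\le\delta t/k$. Then $\mathrm{OPT}\ge t/k$, and the local search rounds a solution of $\mathrm{LP}(t)$ to such an allocation in $O_{k,\delta}(n\log n)$ steps.*

For example, (7) holds for $k=4$ and any $\delta<\frac13$. As $\delta\to0$, we may let $k$ tend to the real root $3.382\ldots$ of $k^3-3k^2-k-1$.

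*Proof.* Apply the reduction of Section 2 with $k$ in place of $5$. After scaling down, every bundle has total weight $k$ and item weights at most $\delta$. Set
$$\alpha=\frac{k}{(k-1)(1+\delta)}.$$

For such weights, the existence statement of Lemma 3 holds with $\alpha$ in place of $\frac23$. Indeed, suppose $p(F)<\alpha y\,(w(F)-1)$, so that $w(F)>1$. Sort $F$ by increasing $p_j/w_j$, and let $S$ be the shortest prefix of weight at least $1$. Then $w(S)<1+\delta$. Since $w(F)\le k$,
$$p(S)\le(1+\delta)\frac{p(F)}{w(F)}<y\,\frac k{k-1}\cdot\frac{w(F)-1}{w(F)}\le y.$$

Now take $\mu=\sqrt{\alpha/k}$ and $\phi_0=k-1/\mu$. We have $\mu<\alpha$, because $k^2>(k-1)(1+\delta)$. Also
$$\alpha(\phi_0-1)-\mu\phi_0=\frac k{1+\delta}+1-2\sqrt{\alpha k},$$
which is positive by (7). So there are constants $q,\theta\in(0,1)$ with
$$q\alpha>\mu,\qquad q\alpha(\phi_0-1-k\theta)>\mu\phi_0.\tag{8}$$

Run the search with these values of $\mu$ and $q$, and call a bundle active if its owner's budget is at least $\theta/n$. In the proof of Lemma 4, inequality (5) becomes $\phi\ge\phi_0$. The final inequality becomes $\mu\phi\ge q\alpha(\phi-1-k\theta)$. Together these contradict (8). Hence Lemma 4 holds with $\alpha$ in place of $\frac23$ and $\theta/n$ in place of $1/(300n)$. Lemma 5 is unchanged, and each player is selected $O_{k,\delta}(\log n)$ times. □

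## 4 Open Directions

The best ratio for restricted max-min allocation is unknown for each class of valuations considered here. Our results raise the following questions.

1. *Integrality gap.* The bound for XOS valuations is now $\frac15$, while for additive valuations it is $1/3.4$ [8]. Do the two classes have the same gap?
2. *Larger moves.* Our search takes only thin items that are already free. Can moves that displace other holders of thin items improve the constant and still converge quickly?
3. *Value oracles.* The factor $1-\frac1e$ in Theorem 1 is lost in solving the LP, not in rounding it. Can it be reduced by choosing the fractional solution and the budgets together?
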